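# Sharp Trust Regions for Deviation Clipping with Shared Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Deviation clipping stabilizes reinforcement learning for flow models by keeping each regression target within distance $\rho$ of the pretrained velocity. The main theorem of FlowSRL shows that the policy then stays within $R=\rho/(1+\lambda)$ of that velocity, provided each input is updated separately, in continuous time, with exact gradients. We remove these three restrictions for policies with a linear output layer, whose features and training distribution may both change during training. For an effective training horizon $N$, we prove the uniform bound $R\min\{N,\sqrt N\}$, which contains the FlowSRL theorem exactly. Our main result is a much smaller bound on the training distribution. If the second moment of the features drifts by at most a factor $\chi>1$, the worst-case mean squared deviation has exact order
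$$R^2N^{\gamma},\qquad \gamma=\left(\frac{\sqrt\chi-1}{\sqrt\chi+1}\right)^2 .$$
Without drift it is $(\frac14+o(1))R^2\log N$. The upper bound extends to the last iterate of minibatch SGD with a constant step size, with an extra exponent inversely proportional to the batch size. All constants are independent of the dimension.

## 1 Introduction

Several recent methods post-train flow models by regressing the velocity onto reward-guided targets (Zheng et al., 2026; Bergmeister et al., 2026). FlowSRL (Anonymous, 2026) clips these targets to a ball of radius $\rho$ around the pretrained velocity and adds a reference penalty of weight $\lambda$. Its Theorem 1 states that, at every training time $s$,
$$\sup_{\mathbf x,t}|\mathbf v_s(\mathbf x,t)-\mathbf v^{\rm ref}(\mathbf x,t)|\le R(1-e^{-\kappa s}),\qquad \kappa=1+\lambda,\quad R=\rho/\kappa. \tag{1}$$
This guarantee asks nothing of the advantages or of the learned baseline.

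However, (1) describes a model with one free vector per input. When parameters are shared, fitting a target at one input moves the prediction at the others. The policy is then no longer an average of clipped targets, and it can leave the ball. Online training adds further difficulties, since the inputs come from the changing policy, the features are learned, and the gradients are noisy.

In this work, we determine how far the policy can move. The answer depends on the drift of the second moment of the features, and the dependence is mild. A drift factor of $4$, for example, allows the root mean squared deviation to grow only like $N^{1/18}$.

| Setting | Deviation measured in | Worst-case squared deviation, divided by $R^2$ |
|---|---|---|
| One free vector per input (FlowSRL) | supremum | $(1-e^{-\kappa s})^2$ |
| Shared parameters, no drift | mean square | $\frac14\log N+O(\log\log N)$ |
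| Shared parameters, drift $\chi>1$ | mean square | $\Theta_\chi(N^\gamma)$ |
| Shared parameters | supremum | $\Theta(N)$ |

Table 1: **What clipping guarantees.** The last three rows, stated for large $N$, are proved here.

**Contributions.** *(i)* We extend (1) to shared parameters, learned features and on-policy data, with no loss in the original setting. *(ii)* We prove matching lower bounds, which give the exact exponent for every drift factor and the exact leading constant without drift. *(iii)* We extend the upper bound to finite steps and stochastic gradients.

## 2 Background

**Deviation clipping.** Let $z=(\mathbf x,t,\mathbf c)$ collect the noisy sample, the diffusion time and the prompt. We give $\mathbb R^D$ the RMS norm $|\cdot|$ and its inner product, and write $\delta=\mathbf v-\mathbf v^{\rm ref}$. A clipped target has the form $\mathbf v^{\rm ref}+\kappa y$ with $|y|\le R$. Half of the FlowSRL loss on one sample is
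$$\tfrac12|\delta-\kappa y|^2+\tfrac\lambda2|\delta|^2=\tfrac\kappa2|\delta-y|^2+\text{const},$$
and no gradient passes through $y$. As in (1), the only property of the targets that we use is $|y|\le R$.

**Shared parameters.** We consider policies of the form
$$\delta_s(z)=\Phi_s(z)w_s,\qquad w_0=0,$$
where $w_s$ lies in a Euclidean space $\mathcal H$ of any finite dimension and $\Phi_s(z):\mathcal H\to\mathbb R^D$ is linear. One example is a linearized network, where $\Phi$ is the Jacobian. Another is an adapter $W\varphi_\theta(z)$ with a zero-initialized output layer $W$, where $\varphi_\theta$ is a nonlinear network that may be trained by any rule.

Let $P_s$ be the law of $(z,y)$ at time $s$, with input marginal $\mu_s$. Both $P_s$ and $\Phi_s$ may depend on the whole history of training. Gradient flow on $w$ reads
$$\partial_sw_s=\kappa(f_s-\Sigma_sw_s),\qquad \Sigma_s=\mathbb E_{\mu_s}[\Phi_s^*\Phi_s],\qquad f_s=\mathbb E_{P_s}[\Phi_s^*y]. \tag{2}$$
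We require $\Sigma_s$ and $f_s$ to be measurable in $s$, but not continuous.

**Assumptions.** The first assumption fixes the scale of the features, and the second limits their drift. We write $\preceq$ for the semidefinite order.

* **(A1)** For some $\beta>0$ and $0\le\alpha\le\beta$, we have $\|\Phi_s(z)\|_{\rm op}^2\le\beta$ and $\Sigma_s\succeq\alpha I$ for all $s,z$.
* **(A2)** For some fixed $\Sigma\succeq0$ and $g\in[0,1)$, we have $(1-g)^2\Sigma\preceq\Sigma_s\preceq(1+g)^2\Sigma$ for all $s$.

The choice $\alpha=0$ is allowed. If $a\Sigma_0\preceq\Sigma_s\preceq b\Sigma_0$ with $0<a\le b$, we call $\chi=b/a$ the *drift factor*. Then (A2) holds with $\Sigma=\frac14(\sqrt a+\sqrt b)^2\Sigma_0$ and $g=(\sqrt\chi-1)/(\sqrt\chi+1)$. No density ratio between the input laws is needed.

Finally, we define
$$\gamma=g^2,\qquad N_s=\frac\beta\alpha\big(1-e^{-\kappa\alpha s}\big),\qquad \Lambda_\gamma(N)=\int_1^Nx^{\gamma-1}\,dx,$$
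with $N_s=\kappa\beta s$ when $\alpha=0$. The *effective horizon* $N_s$ is at most $\min\{\kappa\beta s,\beta/\alpha\}$. The function $\Lambda_\gamma(N)$ equals $(N^\gamma-1)/\gamma$ for $\gamma>0$ and $\log N$ for $\gamma=0$.

## 3 Trust Regions with Shared Parameters

We first bound the deviation under gradient flow (Section 3.1), then show that the bounds are attained (Section 3.2), and finally treat SGD (Section 3.3).

### 3.1 Clipping Controls a Shared Model

**Theorem 1** (Trust region, proof in Section B.1). *Let $w_s$ solve (2) under (A1). Fix $s\ge0$ and put $N=N_s$.*

*(a) We have $\sup_z|\delta_s(z)|\le R\min\{N,\sqrt N\}$.*

*(b) If (A2) also holds and $N\ge1$, then*
$$\mathbb E_{\mu_s}|\delta_s|^2\le27R^2\big(1+\Lambda_\gamma(N)\big).$$

*(c) If (A2) holds with $g=0$, then $\mathbb E_{\mu_s}|\delta_s|^2\le R^2\big(\frac14\log N+O(\log\log N)\big)$ as $N\to\infty$, with a universal implied constant.*

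To recover (1), fix one input and take $\mathcal H=\mathbb R^D$ and $\Phi_s=I$, with $P_s$ given by the conditional law of the target at that input. Then (2) is the ideal FlowSRL update, $\alpha=\beta=1$, and $N_s=1-e^{-\kappa s}$. Part (a) is exactly (1).

Like (1), the theorem controls the current policy at every training time. It gives a radius independent of $s$ whenever $\alpha>0$. Weight decay has the same effect even when $\alpha=0$, as we explain after the proof.

### 3.2 The Radii Are Optimal

**Theorem 2** (Matching lower bounds, proof in Section B.2). *For each $g\in[0,1)$ there is $c_g>0$ with the following property. Fix any $D,R,\kappa,\alpha,\beta$ and $T>0$, and put $N=N_T$. Each of the following holds for some instance of (2) satisfying (A1) and (A2).*

*(a) $\sup_z|\delta_T(z)|\ge(1-e^{-1})R\min\{N,\sqrt N\}$.*

*(b) $\mathbb E_{\mu_T}|\delta_T|^2\ge c_gR^2(1+\Lambda_\gamma(N))$, provided $N\ge1$.*

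*(c) $\mathbb E_{\mu_T}|\delta_T|^2\ge R^2\big(\frac14\log N-O(\log\log N)\big)$, for $g=0$ and $N\to\infty$.*

*In (b) and (c), either the features or the input law can be held fixed in time. In (b) with $g=0$, both can.*

Thus the radius $R$ fails already for a fixed linear model on a fixed input distribution, even in mean square. No function of $\rho$ and $\lambda$ alone can replace it. The reason is that bounded targets can excite the slow directions of the model first and the fast directions last, so that the contributions of many time scales are present at once. Drift lets these contributions compound.

### 3.3 Finite Steps and Stochastic Gradients

At step $n$, let $\Phi_n$ and $P_n$ be determined by the past. We draw $B$ conditionally independent samples from $P_n$ and update
$$w_{n+1}=w_n-\frac{\eta\kappa}B\sum_{i=1}^B\Phi_n(z_i)^*\big(\Phi_n(z_i)w_n-y_i\big). \tag{3}$$
A sample may be an entire rollout group, since stacking outputs preserves the RMS bounds on $y$ and $\Phi_n$. Dependence through group-normalized advantages is therefore allowed, with $B$ counting groups.

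**Theorem 3** (Trust region for SGD, proof in Section B.3). *Assume that (A1) holds almost surely and that $h=\eta\kappa\beta\le1/10$. Put*
$$N=h\sum_{j=0}^{n-1}(1-\eta\kappa\alpha)^j\le\min\{hn,\beta/\alpha\}.$$
*Then $\mathbb E\sup_z|\delta_n(z)|^2\le R^2N$. If (A2) also holds almost surely with a deterministic $\Sigma\preceq\beta I$, and $N\ge1$, then*
$$\mathbb E\big[\mathbb E_{\mu_n}|\delta_n|^2\big]\le CR^2\big(1+\Lambda_{\gamma+5h/B}(N)\big)$$
*for a universal constant $C$. For exact gradients the same holds with $h/B$ replaced by $0$.*

Discretization alone therefore leaves the exponent unchanged. Since $\Lambda_{\gamma+\epsilon}(N)\le N^\epsilon\Lambda_\gamma(N)$, any batch size $B\ge h\log N$ gives the order of Theorem 1(b).

## 4 Conclusions

We have determined the trust region that deviation clipping provides when parameters are shared through a linear output layer. The invariant ball of FlowSRL is the case $\alpha=\beta$, and in general the mean squared radius has order $R^2(1+\Lambda_\gamma(N))$ for $N\ge1$.

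Some limitations remain. Assumption (A2) is a condition on the training run, which clipping does not enforce. LoRA inside a nonlinear network is covered only after linearization, and Adam on the output layer is not covered. The lower bounds use worst-case targets, so a particular reward may behave better. We do not claim that the term $5h/B$ is optimal.

## References

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

A. Angelopoulos, M. Jordan, and R. Tibshirani. Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330, 2025.

Anonymous. FlowSRL: Stable and scalable reinforcement learning for diffusion and flow models. Submission to ICLR 2027, 2026.

A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

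J.-B. Baillon. Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach. *C. R. Acad. Sci. Paris*, 1980.

A. Bergmeister et al. Reinforce adjoint matching: Scaling RL post-training of diffusion and flow-matching models. arXiv:2605.10759, 2026.

M. Dereziński and X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.

Y. Dong et al. Trust region Q adjoint matching. arXiv:2605.27079, 2026.

B. Hassibi, A. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*, 1996.

B. Jacob, F. Schwenninger, and J. Wintermayr. A refinement of Baillon's theorem on maximal regularity. arXiv:2008.00459, 2020.

C. Mooney. Finite time blowup for parabolic systems in two dimensions. *Arch. Ration. Mech. Anal.*, 2017.

B. Ping et al. Flow-DPPO: Divergence proximal policy optimization for flow matching models. arXiv:2606.11025, 2026.

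M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

F. Schwenninger. On measuring unboundedness of the $H^\infty$-calculus for generators of analytic semigroups. *J. Funct. Anal.*, 2016.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

K. Zheng et al. DiffusionNFT: Online diffusion reinforcement with forward process. *ICLR*, 2026.

# Appendix

## A Related Work

**Trust regions for flow models.** The closest result is (1). Flow-DPPO (Ping et al., 2026) constrains a per-step divergence, and TRQAM (Dong et al., 2026) enforces a path-space KL budget by dual descent. Those methods constrain the policy directly, whereas we study what follows from constraining only its targets. Measuring distribution shift through feature second moments is standard in RL, as in the relative condition number of Agarwal et al. (2021).

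**Regression with bounded targets.** The energy argument behind Theorem 1(a) is classical in adaptive filtering (Hassibi et al., 1996). Angelopoulos et al. (2025) bound the iterates of online gradient descent for scalar squared losses with bounded targets, among other losses. The energy argument controls the parameter norm and time averages of the predictions. For the current policy it gives the order $N$, which Theorem 1(b) reduces to $1+\Lambda_\gamma(N)$.

**Maximal regularity.** For constant $\Sigma_s$, our question is one of $L^\infty$ maximal regularity. Its failure for unbounded generators on Hilbert spaces is due to Baillon (1980), with a refinement by Jacob et al. (2020). Logarithmic losses, and their square roots under square function estimates, are familiar in this area (see Schwenninger, 2016). We therefore do not regard the logarithm at $g=0$ as a new phenomenon. To our knowledge, the exact growth rate under drift and its extension to SGD are new. Self-similar solutions, which we use for the lower bound, are an established source of parabolic counterexamples (see Mooney, 2017).

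**Last iterates of SGD.** Our potential is a Moreau envelope with a shrinking parameter. It adapts the moving comparator of Zamani & Glineur (2023), in the line of work of Shamir & Zhang (2013). Attia et al. (2025) use that method for smooth losses and obtain an extra exponent proportional to the step size, analogous to our $5h/B$. Dereziński & Dong (2026) and Schliserman & Koren (2026) give sharper rates under interpolation. These results concern a fixed objective, while here both the targets and the Hessian may change adaptively at every step.

## B Proofs and Derivations

For $A\succeq0$ we write $\langle u,q\rangle_A=\langle u,Aq\rangle$ and $\|u\|_A^2=\langle u,u\rangle_A$. A subscript $s$ stands for $\Sigma_s$, so that $\mathbb E_{\mu_s}|\delta_s|^2=\|w_s\|_s^2$.

### B.1 Theorem: The drift of the features determines the radius

Replacing $(\Phi,y,w,s,\alpha)$ by $(\Phi/\sqrt\beta,\ y/R,\ \sqrt\beta w/R,\ \kappa\beta s,\ \alpha/\beta)$ preserves $N$ and $g$. We may therefore assume that $R=\kappa=\beta=1$. By Cauchy–Schwarz,
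$$|\langle f_s,q\rangle|\le\|q\|_s\qquad\text{for all }q\in\mathcal H. \tag{4}$$
We need two lemmas. The first is the source of the exponent $g^2$.

**Lemma 4.** *Assume (A2) and (4). For any $u,q\in\mathcal H$, with $P=g\|u\|_\Sigma+\frac12$,*
$$\langle f_s-\Sigma_s(u+q),q\rangle\le-(1-\gamma)\langle u,q\rangle_\Sigma+P^2-(\|q\|_s-P)^2.$$

*Proof.* By (A2), we can write $\Sigma_s=\Sigma^{1/2}S^2\Sigma^{1/2}$, where $S$ is symmetric with spectrum in $[1-g,1+g]$. On that interval, the function $(1-g^2)/x-x$ decreases from $2g$ to $-2g$. Hence
$$(1-\gamma)\langle u,q\rangle_\Sigma-\langle u,q\rangle_s=\big\langle\Sigma^{1/2}u,\ ((1-\gamma)S^{-1}-S)\,S\Sigma^{1/2}q\big\rangle\le2g\|u\|_\Sigma\|q\|_s.$$
Together with (4), this bounds the left side of the claim by $-(1-\gamma)\langle u,q\rangle_\Sigma+2P\|q\|_s-\|q\|_s^2$. Completing the square finishes the proof. □

**Lemma 5.** *Let $0\le g\le1$, $\gamma=g^2$ and $c>0$. The solution of $\psi'=(g\sqrt\psi+c)^2$ with $\psi(0)=2c^2$ satisfies $\psi(\ell)\le2c^2+16c^2\Lambda_\gamma(e^\ell)$ for $\ell\ge0$.*

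*Proof.* By scaling, take $c=1$. With $Y=\gamma\psi+1$ we have $\psi'\le Y+2\sqrt Y$, and so $(\sqrt Y)'\le\frac\gamma2(\sqrt Y+2)$. Since $Y(0)\le3$, Grönwall's inequality gives $\sqrt Y+2\le4e^{\gamma\ell/2}$. Thus $\psi'\le16e^{\gamma\ell}$, and we integrate. □

*Proof of Theorem 1.* We start with the parameter norm. Equations (2) and (4) give
$$\tfrac12\partial_s\|w_s\|^2\le\|w_s\|_s-\|w_s\|_s^2.$$
The right side is at most $\|w_s\|-\alpha\|w_s\|^2$, and also at most $\frac12(1-\alpha\|w_s\|^2)$. Both $\|w_s\|$ and $\|w_s\|^2$ therefore satisfy $x'\le1-\alpha x$ almost everywhere, with $x(0)=0$. Hence
$$\|w_s\|\le N_s,\qquad\|w_s\|^2\le N_s. \tag{5}$$
Since $|\delta_s(z)|\le\|w_s\|$, this proves (a).

For (b), we measure $w$ at a variable time scale $\tau>0$ through
$$M_\tau(w)=\min_u\Big\{\|u\|_\Sigma^2+\frac{\|w-u\|^2}\tau\Big\}=\langle w,\Sigma(I+\tau\Sigma)^{-1}w\rangle.$$
Let $u$ be the minimizer and put $q=w-u$, so that $q=\tau\Sigma u$. With $X=\langle u,q\rangle_\Sigma=\|q\|^2/\tau\ge0$, we have
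$$M_\tau=\|u\|_\Sigma^2+X,\qquad\nabla_wM_\tau=2q/\tau,\qquad\partial_\tau M_\tau=-X/\tau.$$

Fix a final time $T$ and put $N=N_T\le T$. For $\tau_0>0$, let $\tau(s)=\tau_0+2(T-s)$ and $M(s)=M_{\tau(s)}(w_s)$. The chain rule and Lemma 4 give, almost everywhere,
$$\frac\tau2M'=X+\langle f_s-\Sigma_sw_s,q\rangle\le\gamma X+\big(g\|u\|_\Sigma+\tfrac12\big)^2\le\big(g\sqrt M+\tfrac12\big)^2. \tag{6}$$

We integrate this over $[T-N,T]$. At the left endpoint, taking $u=0$ and using (5) gives $M\le N/(\tau_0+2N)\le\frac12$. In the variable $\ell=\log(\tau(T-N)/\tau(s))$, the left side of (6) is $dM/d\ell$. ODE comparison therefore yields
$$M(T)\le\psi\big(\log(1+2N/\tau_0)\big),$$
where $\psi$ is the function of Lemma 5 with $c=\frac12$.

It remains to pass from $M$ to the deviation. At time $T$, Cauchy–Schwarz gives
$$\|w_T\|_T^2\le\big((1+g)\|u\|_\Sigma+\|q\|\big)^2\le\big((1+g)^2+\tau_0\big)M(T). \tag{7}$$
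With $\tau_0=2$, this is at most $3+24\Lambda_\gamma(1+N)$. Since $\Lambda_\gamma(1+N)\le1+\Lambda_\gamma(N)$ for $N\ge1$, part (b) follows.

When $g=0$, we have $\psi(\ell)=\frac12+\frac\ell4$, and (7) becomes
$$\|w_T\|_T^2\le(1+\tau_0)\Big(\tfrac12+\tfrac14\log(1+2N/\tau_0)\Big).$$
Choosing $\tau_0=1/\log N$ proves (c). □

The proof has two further consequences. First, (7) applies to any input law $\nu$ with $\mathbb E_\nu[\Phi_T^*\Phi_T]\preceq(1+g)^2\Sigma$, so (b) and (c) also hold on such test distributions. Second, suppose that weight decay $-\lambda_{\rm wd}w_s$ is added to (2). The proof of (5) then works with $\alpha+\lambda_{\rm wd}/\kappa$ in place of $\alpha$, in the original units. Inequality (6) is preserved because $M_\tau$ is a nonnegative quadratic form. Theorem 1 thus holds with an effective horizon of at most $\kappa\beta/\lambda_{\rm wd}$ at all times.

### B.2 Theorem: Clipped targets can attain these radii

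*Proof of Theorem 2.* We again normalize to $R=\kappa=\beta=1$, so that $T\ge N$ and $\alpha\le1/N$. It suffices to use scalar outputs, which we can multiply by a fixed unit vector of $\mathbb R^D$.

For (a), take one parameter and $y=1$. The constant feature $\Phi=1$ gives $\delta_T=1-e^{-T}\ge(1-e^{-1})\min\{N,1\}$, which settles $N\le1$. For $N>1$, let $\Phi=N^{-1/2}$ on the training inputs and $\Phi=1$ on one other input. The deviation at that input is $\sqrt N(1-e^{-T/N})\ge(1-e^{-1})\sqrt N$.

For (b) and (c), we first build a trajectory, then find matrices that generate it, and finally realize these matrices with bounded data. We work at a convenient scale and normalize at the end. Constants $C_g$ depend only on $g$.

**The trajectory.** Fix $\varepsilon\in(0,\frac14)$ and an integer $J\ge1$. On $[\varepsilon,1]$, define the measure
$$\pi(d\omega)=\omega^{\gamma-1}(1-\sqrt\omega)\,d\omega.$$
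Let $\hat\omega$ be $\omega$ rounded up to the grid $\{(J/j)^2:j\ge J\}$. If $\hat\omega=(J/j)^2$, then $\hat\omega/\omega\le(1+1/j)^2$ and $1/j\le2\sqrt\omega/J$. Hence
$$1\le\hat\omega/\omega\le\min\{4,\ 1+6\sqrt\omega/J\}. \tag{8}$$
Let $\mathcal H\subset L^2(\pi)$ be the finite-dimensional space of functions of $\hat\omega$, and let $\Sigma$ be multiplication by $\hat\omega$. Then $\Sigma\succeq\varepsilon I$ and $\operatorname{tr}\Sigma\le\sum_{j\ge J}(J/j)^2\le2J$.

The variable $r\ge0$ will denote the remaining training time. Define $a_r,b_r\in\mathcal H$ by
$$a_r=(1+2r\hat\omega)e^{-(1-\gamma)r\hat\omega},\qquad b_r=2r\hat\omega\,e^{-(1-\gamma)r\hat\omega}.$$
Differentiation gives
$$\partial_ra_r=\Sigma\big((1+\gamma)a_r-2b_r\big). \tag{9}$$
Let $U(x)=(1+x)e^{-(1-\gamma)x}$ and $U_*=\sup_{x\ge0}U(x)$, so that $U_*=1$ when $g=0$. We claim that, for a suitable $J$ depending only on $g$,
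$$\|b_r\|^2\le\gamma\|a_r\|^2+U_*\varepsilon^\gamma\qquad\text{for all }r\ge0. \tag{10}$$

To prove this, write $\|b_r\|^2-\gamma\|a_r\|^2=\int F(2r\hat\omega)\,d\pi$, where
$$F(x)=\big(x^2-\gamma(1+x)^2\big)e^{-(1-\gamma)x}=-\gamma U(x)-xU'(x).$$
Thus $\omega^{\gamma-1}F(2r\omega)=-\partial_\omega[\omega^\gamma U(2r\omega)]$. Put $I_r=\int_0^1\omega^{\gamma-1/2}U(2r\omega)\,d\omega$. Without the rounding, integration by parts gives
$$\int F(2r\omega)\,d\pi=\varepsilon^\gamma(1-\sqrt\varepsilon)U(2r\varepsilon)-\frac12\int_\varepsilon^1\omega^{\gamma-1/2}U(2r\omega)\,d\omega\le U_*\varepsilon^\gamma-\frac{I_r}2,$$
where we used $\frac12\int_0^\varepsilon\omega^{\gamma-1/2}d\omega\le\varepsilon^{\gamma+1/2}$.

The term $I_r/2$ pays for the rounding. We have $|F'(x)|\le C(1+x)^2e^{-(1-\gamma)x}$ for a universal $C$, so (8) gives
$$\int|F(2r\hat\omega)-F(2r\omega)|\,d\pi\le\frac{C'}J\int_0^1\omega^{\gamma-1/2}(1+2r\omega)^2U(2r\omega)\,d\omega.$$
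For $r>0$, the last integral divided by $I_r$ is the mean of $(1+x)^2$ under the density proportional to $x^{\gamma-1/2}U(x)$ on $[0,2r]$. Since $(1+x)^2$ is increasing, this is at most the corresponding mean on $[0,\infty)$, which is finite because $\gamma<1$. For $r=0$ there is no rounding error. The error is therefore at most $C_gI_r/J$, and any $J\ge2C_g$ proves (10).

**The dynamics.** Training must start at zero, so we switch the trajectory on gradually. For $K\ge1$, let $T_0=2K/\varepsilon$, and define on $[0,T_0]$
$$\theta(r)=\min\{1,\ 2-\varepsilon r/K\},\qquad d_r=\varepsilon^{-\gamma/2}\theta(r)a_r.$$
Then $d_{T_0}=0$. By (9), for almost every $r$,
$$\partial_rd_r=\Sigma\big((1+\gamma)d_r-p_r\big),\qquad p_r=\varepsilon^{-\gamma/2}\big(2\theta b_r-\theta'\Sigma^{-1}a_r\big).$$
The derivative $\theta'$ vanishes for $r<1/\varepsilon$. For $r\ge1/\varepsilon$, the pointwise bound $a_r^2\le C_g/(r\omega)$ integrates to $\|a_r\|^2\le C_g\varepsilon^\gamma$. Using (10), $|\theta'|\le\varepsilon/K$ and $\|\Sigma^{-1}\|_{\rm op}\le1/\varepsilon$, we obtain
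$$\|p_r\|\le2g\|d_r\|+R_1,\qquad R_1=2\sqrt{U_*}+C_g/K.$$

Let $\bar p_r$ be the projection of $p_r$ onto the ball of radius $2g\|d_r\|$, so that $\|p_r-\bar p_r\|\le R_1$. There is a symmetric $E_r$ with $\|E_r\|_{\rm op}\le2g$ and $E_rd_r=\bar p_r$. If $\bar p_r=0$ we take $E_r=0$. Otherwise we take $\|\bar p_r\|/\|d_r\|$ times the reflection exchanging the directions of $d_r$ and $\bar p_r$, or times the identity if these directions agree. This choice is measurable in $r$.

The matrix $Q_r=(1+\gamma)I-E_r$ has spectrum in $[(1-g)^2,(1+g)^2]$. With $s=T_0-r$, set
$$w_s=\Sigma^{-1/2}d_r,\qquad\Sigma_s=\Sigma^{1/2}Q_r\Sigma^{1/2},\qquad f_s=\Sigma^{1/2}(p_r-\bar p_r).$$
Then $w_0=0$, $\partial_sw_s=f_s-\Sigma_sw_s$, and (A2) holds. Moreover,
$$\|\Sigma_s^{-1/2}f_s\|\le R_0:=\frac{R_1}{1-g},\qquad\|w_{T_0}\|_{T_0}^2\ge(1-g)^2\varepsilon^{-\gamma}\pi([\varepsilon,1]). \tag{11}$$

**The data.** At each $s$, choose an orthonormal basis $e_1,\dots,e_m$ of $\mathcal H$ with $\Sigma_s^{-1/2}f_s=\varrho e_1$ and $0\le\varrho\le R_0$. Choose $e_2,\dots,e_m$ to diagonalize the quadratic form of $\Sigma_s$ on $e_1^\perp$. For independent uniform signs $\zeta_1,\dots,\zeta_m$, let
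$$\varphi_s=\Sigma_s^{1/2}\sum_i\zeta_ie_i,\qquad\Phi_sw=\langle\varphi_s,w\rangle,\qquad y=\varrho\zeta_1.$$
Then $\mathbb E[\varphi_s\varphi_s^*]=\Sigma_s$, $\mathbb E[\varphi_sy]=f_s$ and $|y|\le R_0$. Separating the first summand from the others gives
$$\|\varphi_s\|^2\le2\operatorname{tr}\Sigma_s\le16J=:\beta_0.$$
If we regard the signs as the input, the input law is fixed. They can be read from the binary digits of the uniform diffusion time. If we regard $\varphi_s$ itself as the input, the feature map is fixed.

When $g=0$, we can fix both at the cost of a constant. Take $\varphi=\Sigma^{1/2}\zeta$, with $\zeta$ the sign vector in an eigenbasis of $\Sigma$, so that $\|\varphi\|^2=\operatorname{tr}\Sigma$. The compact convex set $\{\mathbb E[\zeta y]:|y|\le1\}$ has support function $q\mapsto\mathbb E|\langle\zeta,q\rangle|$. By Khintchine's inequality this is at least $\|q\|/\sqrt3$, so the set contains the ball of radius $1/\sqrt3$. Each $f_s$ is therefore realized with $|y|\le\sqrt3R_0$.

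**Choosing the scale.** After normalizing $\beta_0$ and $R_0$ to $1$, the instance runs for time $2K\beta_0/\varepsilon$ and has $\Sigma_s\succeq(1-g)^2(\varepsilon/\beta_0)I$. We choose
$$\varepsilon=\frac{2K\beta_0}{(1-g)^2N}.$$
The running time is then at most $N\le T$, and $\Sigma_s\succeq(2K/N)I\succeq\alpha I$. We fill any unused time at the start with $y=0$, which keeps $w=0$. By (11), the final mean squared deviation is at least
$$(1-g)^2R_0^{-2}\,\varepsilon^{-\gamma}\pi([\varepsilon,1]).$$

For (b), take $K=1$. Restricting $\pi$ to $[\varepsilon,\frac14]$ gives $\varepsilon^{-\gamma}\pi([\varepsilon,1])\ge\frac12\Lambda_\gamma(1/(4\varepsilon))$. Here $1/(4\varepsilon)$ is $N$ times a constant depending only on $g$. The identity $\Lambda_\gamma(xx')=\Lambda_\gamma(x)+x^\gamma\Lambda_\gamma(x')$ now proves (b) for $N\ge N_0(g)$. For $1\le N\le N_0(g)$, the constant feature from (a) suffices.

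For (c), take $g=0$ and $K=\log N$. Then $R_0=2+O(1/\log N)$, and
$$\pi([\varepsilon,1])\ge\log(1/\varepsilon)-2=\log N-O(\log\log N),$$
which completes the proof. □

### B.3 Theorem: Finite steps preserve the exponent

*Proof of Theorem 3.* Replace $(\Phi,y,w)$ by $(\sqrt{\eta\kappa}\,\Phi,\ y/R,\ w/(R\sqrt{\eta\kappa}))$, and rescale $\Sigma$ and $\alpha$ accordingly. We may then assume that $\eta\kappa=R=1$ and $\beta=h$. Inequality (4) and Lemma 4 still hold. We write $\mathbb E_j$ for expectation given the past at step $j$.

**The parameter norm.** For a single sample, $\|\Phi\|_{\rm op}\le1$ gives
$$\|w-\Phi^*(\Phi w-y)\|^2\le\|w\|^2-|\Phi w|^2+|y|^2.$$
Averaging over the batch and using convexity, we get $\mathbb E_j\|w_{j+1}\|^2\le(1-\alpha)\|w_j\|^2+1$. Therefore
$$\mathbb E\|w_j\|^2\le N/h\qquad\text{for all }j\le n. \tag{12}$$
Since $|\delta_n(z)|^2\le h\|w_n\|^2$, this proves the first claim.

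Put $\sigma=h/B$, $\tilde\gamma=\gamma+5\sigma$ and $\tilde g=\sqrt{\tilde\gamma}$, with $\sigma=0$ for exact gradients. If $\tilde\gamma\ge1$, then $1+\Lambda_{\tilde\gamma}(N)\ge N$ and the second claim follows from the first. We assume from now on that $\tilde\gamma<1$.

**One step.** To cancel the main discretization error, we change the metric in the potential. Let $G=I-(1-\gamma)\Sigma$, so that $(1-h)I\preceq G\preceq I$, and redefine
$$M_\tau(w)=\min_u\Big\{\|u\|_\Sigma^2+\frac{\|w-u\|_G^2}\tau\Big\}.$$
Let $u$ attain $M=M_{\tau+2}(w_j)$, and put $q=w_j-u$. Optimality gives $Gq=(\tau+2)\Sigma u$. Using also $G^2\preceq G$, we find
$$X:=\langle u,q\rangle_\Sigma=\frac{\|q\|_G^2}{\tau+2},\qquad M=\|u\|_\Sigma^2+X,\qquad\|\Sigma u\|^2\le\frac M\tau.$$

Write $w_{j+1}=w_j+\Delta+\xi$, where $\Delta=f_j-\Sigma_jw_j$ and $\mathbb E_j\xi=0$. Set $q'=q+\Delta$ and $u'=u-\Delta$. Using $u$ as a candidate in $M_\tau(w_{j+1})$ gives
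$$\frac\tau2\big(\mathbb E_jM_\tau(w_{j+1})-M\big)\le X+\tfrac12\big(\|q'\|_G^2-\|q\|_G^2\big)+\tfrac12\mathbb E_j\|\xi\|^2. \tag{13}$$

We apply Lemma 4 to the decomposition $w_j=u'+q'$. With $P=g\|u'\|_\Sigma+\frac12$ and $Z=\|q'\|_j-P$, it yields
$$\begin{aligned}\tfrac12\big(\|q'\|_G^2-\|q\|_G^2\big)&=\langle\Delta,q'\rangle-(1-\gamma)\langle\Delta,q'\rangle_\Sigma-\tfrac12\|\Delta\|_G^2\\&\le-(1-\gamma)\big(X+\langle\Sigma u,\Delta\rangle\big)+P^2-Z^2-\tfrac12\|\Delta\|_G^2.\end{aligned}$$

The term $-Z^2$ absorbs part of the noise. Conditional independence gives $\mathbb E_j\|\xi\|^2\le\sigma(\|w_j\|_j+1)^2$, and the triangle inequality gives
$$\|w_j\|_j+1\le(1+g)\|u'\|_\Sigma+Z+P+1\le Z+3\big(\|u'\|_\Sigma+\tfrac12\big).$$
Since $(a+b)^2\le10a^2+\frac{10}9b^2$ and $5\sigma\le1$, it follows that
$$\tfrac12\mathbb E_j\|\xi\|^2\le Z^2+5\sigma\big(\|u'\|_\Sigma+\tfrac12\big)^2.$$
As $g+5\sigma\le2\tilde g$, the right side of (13) is now at most
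$$\gamma X+\tilde\gamma\|u'\|_\Sigma^2+2\tilde g\|u'\|_\Sigma+\tfrac12+\|\Sigma u\|\|\Delta\|-\tfrac12\|\Delta\|_G^2.$$

Next we return from $u'$ to $u$, using
$$\tilde\gamma\|u'\|_\Sigma^2\le\tilde\gamma\|u\|_\Sigma^2+2\|\Sigma u\|\|\Delta\|+h\|\Delta\|^2,\qquad2\tilde g\|u'\|_\Sigma\le2\tilde g\|u\|_\Sigma+1+h\|\Delta\|^2.$$
Because $h\le1/10$, the terms involving $\Delta$ sum to at most
$$3\|\Sigma u\|\|\Delta\|-\tfrac14\|\Delta\|^2\le9\|\Sigma u\|^2\le9M/\tau.$$
The remaining terms are at most $\tilde\gamma M+2\tilde g\sqrt M+\frac32$. We have thus proved a discrete version of (6),
$$\frac\tau2\big(\mathbb E_jM_\tau(w_{j+1})-M\big)\le\big(\tilde g\sqrt M+2\big)^2+\frac{9M}\tau. \tag{14}$$

**Summing the steps.** Let $k_0=\lceil1/h\rceil\ge10$, $L=\lceil N/h\rceil\le n$ and $k_1=k_0+L$. For $k_0\le k\le k_1$, put $m_k=\mathbb E\,M_{2k}(w_{n+k_0-k})$. By (12), we have $m_{k_1}\le\frac12$. The right side of (14) is concave in $M$, so Jensen's inequality gives
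$$m_k\le\Big(1+\frac5{k^2}\Big)\Big(m_{k+1}+\frac{(\tilde g\sqrt{m_{k+1}}+2)^2}k\Big)\qquad(k_0\le k<k_1).$$
The products $\Pi_k=\prod_{i=k}^{k_1-1}(1+5/i^2)$ lie in $[1,e^{5/9}]\subset[1,2]$. Hence $\bar m_k=m_k/\Pi_k$ satisfies
$$\bar m_k\le\bar m_{k+1}+\frac{(\tilde g\sqrt{\bar m_{k+1}}+2)^2}k.$$

Let $\psi$ be the function of Lemma 5 with parameters $\tilde g$ and $c=2$. It is convex, and the right side above is increasing in $\bar m_{k+1}$. Backward induction therefore gives $\bar m_k\le\psi\big(\sum_{i=k}^{k_1-1}1/i\big)$. At $k=k_0$, the sum is at most $\frac1{10}+\log(1+N+h)\le\log(3N)$. Thus
$$m_{k_0}\le2\big(8+64\Lambda_{\tilde\gamma}(3N)\big),\qquad\text{where}\quad\Lambda_{\tilde\gamma}(3N)\le2+3\Lambda_{\tilde\gamma}(N).$$

Finally, $\|q\|_n^2\le\frac h{1-h}\|q\|_G^2$ for every $q$, so the argument for (7) gives
$$\|w_n\|_n^2\le\Big((1+g)^2+\frac{2hk_0}{1-h}\Big)M_{2k_0}(w_n)\le7M_{2k_0}(w_n).$$
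Taking expectations proves the theorem with $C=2700$. □
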